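\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ave}{\operatorname*{ave}}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}

\title{Logistic Regression without Individual Labels --- The Exact Efficiency Bound for Contingency Tables with Any Number of Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Household HIV surveys record biomarkers of recent infection but not the recency status itself, which cohort studies publish only as contingency tables. Sheng, Li, Bao and Li fitted a logistic regression by combining the two sources, and gave a central limit theorem for a fixed table with large cells. Their estimator is in general inefficient, and it can be inconsistent when cells are small. In this article, we construct a single estimator that is asymptotically normal and locally asymptotically minimax, with the exact constant, whether the number of cells is fixed or proportional to the sample size. Cell sizes may be arbitrarily unequal, and each cell has its own unknown covariate distribution with a bounded second moment. For large cells the efficiency bound is the classical one. For small cells it is the value of an explicit quadratic problem, which we obtain by identifying unbiased estimating functions through polynomial division. Examples show that the classical bound can understate the best attainable variance by an arbitrarily large factor, and that jackknife estimators can exceed it by an arbitrarily large factor.
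\end{abstract}

\section{Introduction}

Estimates of HIV incidence depend on telling recent infections from long-term ones. Surveys such as the Population-based HIV Impact Assessment measure biomarkers that predict recency, but they cannot observe when a participant was infected. Cohort studies do observe this, and report counts of recent and long-term specimens within ranges of a few biomarkers. \citet{Sheng} combined the two sources. They average a logistic model over the survey members in each cell of the table, and maximize the resulting likelihood for the table counts.

Their main result (Theorem 1 of that paper) states that this estimator is consistent and asymptotically normal when the number of cells $K$ is fixed and the survey size $n$ and the table size $m$ both diverge. It leaves two questions open. The first is how accurately the coefficients can be estimated. The likelihood treats survey averages as exact, although their application pairs $705$ survey members with a table of $4733$ specimens. The second is what happens for finer tables, where a cell may hold only a few survey members and its covariate distribution cannot be estimated.

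We answer both questions with one estimator. Theorem~\ref{thm:clt} is a studentized central limit theorem that allows any number of cells and any mixture of small and large cells. Theorem~\ref{thm:lam} determines the exact local asymptotic minimax risk and shows that the estimator attains it. Our conditions are uniform versions of those of \citet{Sheng}, together with a compact parameter set and a rank condition. Appendix A3 shows that their theorem also needs a rank condition.

The problem is a nonlinear two-sample instrumental variable problem, with the cell as the instrument. Efficient weighting of a fixed number of instruments is well understood \citep{AK,IS,KGW}. For many instruments, bias is removed by the correction of \citet{Deaton} or by the jackknife \citep{AIK}. The closest result is that of \citet{Schur}, who use a cross-fold correction to obtain consistent, asymptotically normal estimators for a linear model with unpaired data and $K$ proportional to the sample size. For paired data, \citet{BKL} and \citet{LKB} extend the jackknife to nonparametric models, and the latter develop an efficiency theory for linear functionals of the structural function. \citet{Hahn} gives a many-instrument efficiency bound for the Gaussian linear model. We use a jackknife estimator as a starting value, and show that it can be far from optimal. We know of no earlier attainable efficiency bound for unpaired data with cells of bounded size and unrestricted covariate distributions.

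With small cells, those distributions are incidental parameters \citep{NS}. Measuring efficiency through a mixture model for such parameters is an established idea \citep{BK,vdV}, as is the search for estimating functions that are unbiased at all their values \citep{Bonhomme}. The classical efficient constructions condition on a sufficient statistic for the incidental parameter. No useful statistic of that kind is available here, since the parameter is an entire distribution. We instead identify the unbiased functions algebraically for discrete covariates, and prove an inequality showing that a suitable discretization adds almost no information. The use of discrete approximations and of a growing list of moments follows \citet{Chamberlain}.

Section~\ref{sec:method} presents the model, the estimator and the two theorems. Section~\ref{sec:compare} compares the estimator with existing ones, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

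\section{Efficient logistic regression without individual labels}
\label{sec:method}

We first describe the two datasets. We then build the estimator, define the information carried by a table, and state the asymptotic results.

\subsection{Statistical models for the survey and the table}

Let $\sigma(t)=1/(1+e^{-t})$, and let $X\in\mathbb R^p$ be the covariate vector, with first coordinate $1$. As in \citet{Sheng}, the table population satisfies $P(Y=1\mid X)=\sigma(X^T\beta^*)$ in every cell, and the law $\mu_k$ of $X$ in cell $k$ is common to the two populations. The cell probabilities may differ between them, so we condition on the cell sizes. Cell $k$ then supplies independent observations
\[
X_{k1},\dots,X_{kn_k}\sim\mu_k,\qquad
Y_{k1},\dots,Y_{km_k}\sim\text{Bernoulli}\Big(\int\sigma(x^T\beta^*)\,d\mu_k(x)\Big),
\]
and different cells are independent. The table reports only the sum of the labels in a cell. Our statistics are symmetric in the labels, so these may be listed in any order. The laws $\mu_k$ are unknown, and $X$ may include the covariates that define the table. We keep the cells with $n_k,m_k\ge1$, which are those that can enter the likelihood of \citet{Sheng}.

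A cell with $a$ survey members and $b$ labels has \emph{type} $(a,b)$. For a type and a pair $(\beta,\mu)$, put $g_\beta(x)=\sigma'(x^T\beta)x$ and
\begin{gather*}
w=\frac{ab}{a+b},\qquad \alpha=\frac a{a+b},\qquad q=E_\mu\sigma(X^T\beta),\qquad G=E_\mu g_\beta(X),\\
v=q(1-q),\qquad \tau=\Var_\mu\sigma(X^T\beta),\qquad V=\alpha v+(1-\alpha)\tau .
\end{gather*}
Note that $\tau\le V\le v$. If $\bar Y$ and $\bar\sigma(\beta)$ are the cell averages of the labels and of $\sigma(X_i^T\beta)$, then $\bar Y-\bar\sigma(\beta)$ has variance $v/b+\tau/a=V/w$. A subscript $k$ means evaluation at $(n_k,m_k,\beta^*,\mu_k)$, and $q_k(\beta)$ is the value of $q$ at $(\beta,\mu_k)$. The effective sample size is
\[
W=\sum_{k=1}^K w_k .
\]
For a fixed table with positive cell probabilities, $W$ is of order $\min(n,m)$.

\subsection{Proposed estimator}

\subsubsection{Unbiased estimating functions}

Write $O=(X_1,\dots,X_a,Y_1,\dots,Y_b)$ for the record of one cell, and $O^-$ for the record without $X_1$ and $Y_1$. An \emph{instrument} is a function $h(O^-)$. Define
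\begin{equation}\label{eq:psi}
\psi_h(\beta)=\ave\big[\{Y_1-\sigma(X_1^T\beta)\}\,h(O^-)\big],
\end{equation}
where the average is over all reorderings of the $X$'s and of the $Y$'s. The two factors are independent, so $\psi_h$ has mean zero at the true coefficient for every $\mu$. Symmetrizing $h$ in its $X$ arguments and in its $Y$ arguments changes neither $\psi_h$ nor $E_\mu h$.

We use a countable list of instruments. An entry consists of integers $r,s\ge0$ and a monomial in $\alpha$, in $Y_2,\dots,Y_{s+1}$, and in the hyperbolic tangents of the coordinates of $X_2,\dots,X_{r+1}$. The instrument equals this monomial if $a>r$ and $b>s$, and is zero otherwise. Enumerate all entries so that the $j$th has $r,s\le j$, and keep the first $J=\lceil\log(2+W)\rceil$. Let $\psi_k(\beta)\in\mathbb R^J$ collect the functions \eqref{eq:psi} for these instruments in cell $k$, and put
\[
\Psi(\beta)=W^{-1}\sum_k w_k\psi_k(\beta).
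\]

A \emph{selection} $\mathbf i$ from cell $k$ is an ordered choice of $\min(n_k,J+1)$ distinct survey members and $\min(m_k,J+1)$ distinct labels. Then $\psi_k=\ave_{\mathbf i}F_{k\mathbf i}$, where $F_{k\mathbf i}(\beta)\in[-1,1]^J$ collects the brackets in \eqref{eq:psi} evaluated on $\mathbf i$. Two selections \emph{overlap} if they share an observation. We estimate the variance of $\sqrt W\Psi$ by
\[
\hat\Omega(\beta)=W^{-1}\sum_k w_k^2\ave_{\mathbf i,\mathbf j}
\big[F_{k\mathbf i}(\beta)F_{k\mathbf j}(\beta)^T\,1\{\mathbf i\text{ and }\mathbf j\text{ overlap}\}\big].
\]
Leaving out disjoint pairs makes this estimate valid for a few large cells as well as for many small ones.

\subsubsection{Coefficient estimation}

Let $\B\subset\mathbb R^p$ be compact, and let $\hat\tau_k(\beta)$ be the sample variance, with divisor $n_k-1$, of the values $\sigma(X_{ki}^T\beta)$. The starting value is the jackknife estimator
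\begin{equation}\label{eq:pilot}
\tilde\beta\in\arg\min_{\beta\in\B}Q(\beta),\qquad
Q(\beta)=W^{-1}\sum_{k:\,n_k\ge2}w_k\Big[\{\bar Y_k-\bar\sigma_k(\beta)\}^2-\frac{\hat\tau_k(\beta)}{n_k}\Big].
\end{equation}
We update it by one step of the generalized method of moments, with a ridge term as in \citet{CF}. Put $\hat D=-\partial\Psi(\tilde\beta)/\partial\beta^T$, $\hat A=\{\hat\Omega(\tilde\beta)+J^{-1}I_J\}^{-1}\hat D$ and $\hat M=\hat A^T\hat D$. The estimator and its variance estimate are
\begin{equation}\label{eq:est}
\hat\beta=\tilde\beta+\hat M^{-1}\hat A^T\Psi(\tilde\beta),\qquad
\hat\Sigma=\hat M^{-1}\hat A^T\hat\Omega(\tilde\beta)\hat A\hat M^{-1}.
\end{equation}
If an inverse does not exist, set $\hat\beta=\tilde\beta$.

\subsubsection{The information in a table}

Represent a type by the point $\theta=(1/a,1/b,\alpha)$, and let $\Theta$ be the closure of these points in $[0,1]^3$. The \emph{profile} of the table is the probability measure
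\[
\Pi_W=W^{-1}\sum_k w_k\,\delta_{(\theta_k,\mu_k)}.
\]
Laws with a common bound on the second moment form a weakly compact set. Under such a bound, every sequence of profiles therefore has a weakly convergent subsequence.

A limit $\Pi$ may give mass to points with $a=\infty$, and to types $(a,\infty)$ with $a$ finite. For the latter, $w=a$ and $\alpha=0$, and the labels reveal $q$. In that case we set $O=(X_1,\dots,X_a,q)$ and $O^-=(X_2,\dots,X_a,q)$, and replace $Y_1$ and $\bar Y$ by $q$.

Fix a coefficient $\beta^\circ$ and a type with $a<\infty$ and $b\le\infty$. For a law $\Lambda$ of $\mu$, define the symmetric matrix $\I_{a,b}(\Lambda)$ by
\begin{equation}\label{eq:Iab}
u^T\I_{a,b}(\Lambda)u=\sup_h E\big\{2u^TG\,h(O^-)-w\,\psi_h^2\big\},\qquad u\in\mathbb R^p .
\end{equation}
Here $\mu\sim\Lambda$, the record is drawn under $(\beta^\circ,\mu)$, and $h$ ranges over square integrable instruments. The vector $G$ depends on $\mu$, but the function $h$ may not. Let $\Pi(a,b)$ be the mass of a type under $\Pi$, and $\Lambda_{a,b}$ the conditional law of $\mu$ given that type. The \emph{information} of $(\beta^\circ,\Pi)$ is
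\begin{equation}\label{eq:I}
\I=\int_{a=\infty}\frac{GG^T}{V}\,d\Pi+\sum_{a<\infty,\ b\le\infty}\Pi(a,b)\,\I_{a,b}(\Lambda_{a,b}).
\end{equation}

\subsubsection{Consistency, central limit theorem and efficiency}

Consider a sequence of tables with $W\to\infty$. The dimension $p$, the set $\B$ and a constant $L$ are fixed, while $K$, the cell sizes, the laws $\mu_k$ and $\beta^*$ may all vary. We use three conditions.

\begin{description}
\item[B1] $V_k\ge1/L$ for every $k$.
\item[B2] $\B$ contains the ball of radius $1/L$ about $\beta^*$, and for all $\beta\in\B$,
\[
W^{-1}\sum_{k:\,n_k\ge2}w_k\{q_k(\beta)-q_k\}^2\ge\|\beta-\beta^*\|^2/L .
\]
\item[B3] $\int\|x\|^2d\mu_k(x)\le L$ for every $k$.
\end{description}

\noindent\textbf{Remark}: These correspond to Conditions A1 (positive cell probabilities), A2 (identifiability) and A3 (finite second moments) of \citet{Sheng}. Take a fixed table whose cells have positive probability in both populations. Then B3 is A3. Condition B1 follows from A1 if $m=O(n)$, or if $X^T\beta^*$ is nonconstant in each cell. By compactness and Taylor's theorem, B2 follows from A2 if $\beta^*$ is interior to $\B$ and the vectors $G_k$ span $\mathbb R^p$.

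\begin{theorem}\label{thm:clt}
Under Conditions B1--B3, $\hat\beta-\beta^*=O_p(W^{-1/2})$ and
\[
\sqrt W\,\hat\Sigma^{-1/2}(\hat\beta-\beta^*)\overset{d}{\to}N(0,I_p)\qquad\text{as }W\to\infty .
\]
If also $(\beta^*,\Pi_W)\to(\beta^\circ,\Pi)$, then $\I$ is finite and positive definite, and $\hat\Sigma\preceq\I^{-1}+o_p(1)I_p$. Appendix A1 contains the proof.
\end{theorem}

Theorem~\ref{thm:clt} holds along every sequence that satisfies the conditions, so the resulting confidence regions are uniformly valid. The user need not know which cells count as large.

The next theorem shows that the covariance $\I^{-1}$ cannot be improved. Keep the cell sizes of the given sequence, and fix a metric for the convergence of $(\beta^*,\Pi_W)$. Let $\mathcal N_W(\delta)$ be the set of all $(\beta,\mu_1,\dots,\mu_K)$ that satisfy B1--B3 with constant $2L$ and whose coefficient and profile lie within distance $\delta$ of $(\beta^\circ,\Pi)$.

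\begin{theorem}\label{thm:lam}
Suppose that B1--B3 hold, $W\to\infty$ and $(\beta^*,\Pi_W)\to(\beta^\circ,\Pi)$. Let $\ell\ge0$ be a bounded continuous loss with convex symmetric sublevel sets, and write
\[
R_W(\check\beta,\delta)=\sup_{\mathcal N_W(\delta)}E\,\ell\{\sqrt W(\check\beta-\beta)\}.
\]
Then, with the infimum taken over all estimators,
\[
\lim_{\delta\downarrow0}\liminf_{W\to\infty}\inf_{\check\beta}R_W(\check\beta,\delta)
=\lim_{\delta\downarrow0}\limsup_{W\to\infty}R_W(\hat\beta,\delta)
=E\,\ell\{N(0,\I^{-1})\}.
\]
Appendix A2 contains the proof.
\end{theorem}

The competing estimators need not be regular, unbiased or symmetric in the cells, and they may use $\beta^\circ$ and $\Pi$. The estimator \eqref{eq:est} uses neither.

\section{Comparison with existing estimators}
\label{sec:compare}

\subsection{Tables with large cells}

If $\Pi(a=\infty)=1$, as for a fixed table, then $\I$ is the limit of
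\begin{equation}\label{eq:classical}
W^{-1}\sum_k\frac{G_kG_k^T}{v_k/m_k+\tau_k/n_k}.
\end{equation}
This is the classical information of optimally weighted moment conditions. For fixed $K$, the estimator of \citet{Sheng} is equivalent to first order to least squares with weights $m_k/v_k$. Those weights omit the survey variance $\tau_k/n_k$, so they are in general not optimal when $K>p$ and $m/n$ stays away from zero.

\subsection{Maximum likelihood with many cells}

Let $K$ be even and $n_k=m_k=a\ge2$, so that $n=m=aK$. Take $X=(1,Z)^T$ and $\beta^*=(0,1)^T$, where $Z=\pm1$ has mean $(-1)^k/2$ in cell $k$. The cell probabilities $q_k(\beta)$ are two different mixtures of $\sigma(\beta_0\pm\beta_1)$, and B1--B3 hold.

Put $c=\sigma(1)-1/2$ and $f(z)=z/(1/4-c^2z^2)$. The slope derivative at $\beta^*$ of the log-likelihood of \citet{Sheng} is
\[
\sigma'(1)\sum_k a(\bar Y_k-\bar\sigma_k)f(\bar Z_k),\qquad \bar\sigma_k=1/2+c\bar Z_k .
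\]
Since $f'\ge4$, we have $\Cov\{\bar Z_k,f(\bar Z_k)\}\ge3/a$. The derivative thus has mean at most $-3c\sigma'(1)K$, and its variance is $O(n)$. The Hessian is $O(n)$ on the unit ball about $\beta^*$. If $K/\sqrt n\to\infty$, then with probability tending to one no stationary point lies within a fixed multiple of $K/n$ of $\beta^*$.

That estimator therefore loses the root-$n$ rate once $K/\sqrt n\to\infty$, and it is inconsistent for fixed $a$. The estimator \eqref{eq:est} is root-$n$ normal and efficient up to $K=n/2$.

\subsection{The jackknife and the classical bound with small cells}

Let every cell have type $(2,1)$, with $X=(1,Z)^T$ and $\beta^*=0$. Suppose that in cell $k$ the covariate $Z$ has mean $\xi_k=(-1)^k$ and variance $\rho^2>1$. Then $G=(1,\xi)^T/4$ and $\psi_h=(Y-1/2)\bar h$, where $\bar h=\{h(Z_1)+h(Z_2)\}/2$. By \eqref{eq:Iab},
\[
w\,u^T\I u=\sup_hE(2u^TG\,\bar h-\bar h^2/4).
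\]
If $E(\xi\mid Z_1,Z_2)$ has the form $\bar h$, then $\I$ is diagonal and the optimal asymptotic variance of the slope is $4/[K\,E\{E(\xi\mid Z_1,Z_2)^2\}]$.

We consider two such cases. If $Z=\xi\pm\rho$ with equal probabilities, one observation determines $\xi$. If $Z$ takes only the values $\pm\sqrt{1+\rho^2}$, symmetry gives $E(\xi\mid Z_1,Z_2)=\bar Z/(1+\rho^2/2)$. The jackknife \eqref{eq:pilot} has estimating function $(Y-1/2)\bar X/4$ at $\beta^*$ in both cases, and its variance follows from the usual sandwich formula. The slope variances, multiplied by $K/4$, are as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Covariate & Classical bound \eqref{eq:classical} & Exact bound, attained by $\hat\beta$ & Jackknife\\ \hline
$Z=\xi\pm\rho$ & $1$ & $1$ & $1+\rho^2/2$\\ \hline
$Z=\pm\sqrt{1+\rho^2}$ & $1$ & $1+\rho^2/2$ & $1+\rho^2/2$\\ \hline
\end{tabular}
\end{center}

In the first row, the gain over the jackknife is unbounded as $\rho$ grows. In the second, no estimator reaches the classical bound. The two rows have the same cell means and variances, so the exact bound depends on more than these moments.

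\section{Discussion}
\label{sec:discussion}

A table need not be coarse for a logistic regression to be fitted from it efficiently. In a large cell, the survey estimates the optimal instrument $G/V$ directly. In a small cell it cannot, and the best substitute is a function of the other observations in that cell, learned by pooling across cells. Formula \eqref{eq:I} gives the exact cost of this substitution.

The results have several limits. We assume a fixed dimension and independent, equally weighted survey observations. We estimate the coefficients of the table population, and do not revisit the later calibration of the intercept. If cells with one survey member carry almost all the weight, B2 can hold only after they are discarded, and Theorem~\ref{thm:lam} then refers to the retained cells.

The worst case in Theorem~\ref{thm:lam} does not confine each $\mu_k$ to a prescribed region. For types with $a\ge2$, however, the proof keeps constant any coordinate that is constant within cells under $\Pi$, as a finely discretized table covariate is. Finally, our list of instruments was chosen to make the proof simple, and we have not studied its cost or accuracy in finite samples.

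\section*{Appendix}

Constants denoted by $C$ may change from line to line and do not depend on $W$. We write $\sigma_i=\sigma(X_i^T\beta)$, and $E_\mu$ for expectation over one record given $\mu$. Both proofs use the following lemma.

\begin{lemma}\label{lem:basic}
Fix $(\beta,\mu)$ and a type with $a<\infty$. For a symmetric square integrable instrument $h$,
\begin{align}
wE_\mu\psi_h^2&\ge V(E_\mu h)^2,\label{eq:cr}\\
\kappa\,E_\mu h^2\le E_\mu\psi_h^2&\le E_\mu h^2,\label{eq:coercive}
\end{align}
where $\kappa=(v+\tau)/(ab)$ if $b<\infty$ and $\kappa=\tau/a$ if $b=\infty$.
\end{lemma}

\begin{proof}
The symmetric statistic $U=\bar Y-\bar\sigma$ has variance $V/w$. Since $Y_1-\sigma_1$ is centered and independent of $O^-$,
\[
E_\mu(\psi_hU)=E_\mu\{(Y_1-\sigma_1)hU\}=(V/w)E_\mu h .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:cr}. The upper bound in \eqref{eq:coercive} follows from Jensen's inequality.

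For the lower bound with $b<\infty$, write $\psi_h=(ab)^{-1}\sum_{i,l}(Y_l-\sigma_i)h_{il}$, where $h_{il}$ is $h$ evaluated on the record without $X_i$ and $Y_l$. Each summand has second moment $(v+\tau)E_\mu h^2$. The product of two different summands can be regrouped as
\[
\{(Y_l-\sigma_i)h_{i'l'}\}\,\{(Y_{l'}-\sigma_{i'})h_{il}\}.
\]
Condition on all observations except $X_i,X_{i'}$ (if $i\ne i'$) and $Y_l,Y_{l'}$ (if $l\ne l'$). The two factors are then independent and identically distributed, so their product has nonnegative mean. Keeping only the $ab$ diagonal terms gives the bound. For $b=\infty$, apply the same argument to $a^{-1}\sum_i(q-\sigma_i)h_i$.
\end{proof}

By \eqref{eq:cr}, every instrument satisfies
\begin{equation}\label{eq:oracle}
\Phi_h:=2u^TG\,E_\mu h-wE_\mu\psi_h^2\le(u^TG)^2/V .
\end{equation}
Under B1 and B3 the right side is at most $L^2\|u\|^2$.

\subsection*{A1. Proof of Theorem~\ref{thm:clt}}

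By compactness and a subsequence argument, we may assume that $(\beta^*,\Pi_W)\to(\beta^\circ,\Pi)$. Under B3, the quantities $q,v,\tau,G$ are bounded and jointly continuous in $(\beta,\mu)$. Thus $V\ge1/L$ almost surely under $\Pi$, and $\I$ is finite by \eqref{eq:oracle}.

Letting $\beta\to\beta^*$ in B2 and then $W\to\infty$ gives $\int_{a\ge2}GG^Td\Pi\succeq I_p/L$. For $2\le a<\infty$, the instrument $h=t\,u^Tg_{\beta^\circ}(X_2)$ gives the value $2tE(u^TG)^2-O(t^2)$ in \eqref{eq:Iab}. So $u^T\I u=0$ forces $u^TG=0$ almost surely on $\{a\ge2\}$, and hence $u=0$. This shows that $\I$ is positive definite.

\paragraph{Step 1: the starting value.}
Up to a term free of $\beta$, the bracket in \eqref{eq:pilot} is the average of $(Y_l-\sigma_i)(Y_l-\sigma_j)$ over $i\ne j$ and $l$. Hence $EQ(\beta)-EQ(\beta^*)$ equals the left side of the inequality in B2. Put
\[
Z(t)=\sup_{\|\beta-\beta^*\|\le t}\{(Q-EQ)(\beta^*)-(Q-EQ)(\beta)\}.
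\]
A cell with $n_k\ge2$ contains $N_k=\min(\lfloor n_k/2\rfloor,m_k)\ge w_k/3$ disjoint triples $(X_i,X_j,Y_l)$. The average over all triples is the mean, over reorderings, of the average over $N_k$ disjoint ones \citep{Hoeffding}. By Jensen's inequality, $EZ(t)$ is at most its value for disjoint, and hence independent, triples with weights $w_k/N_k$.

We symmetrize and use the contraction inequality of \citet{Maurer}: if $|f_i(\beta)-f_i(\beta')|\le\|\phi_i(\beta)-\phi_i(\beta')\|$ for all $i,\beta,\beta'$, then
\[
E\sup_\beta\sum_i\epsilon_if_i(\beta)\le\sqrt2\,E\sup_\beta\sum_{i,j}\epsilon_{ij}\phi_{ij}(\beta),
\]
where the $\epsilon$'s are independent random signs. Our summand is $1$-Lipschitz in $(X_i^T\beta,X_j^T\beta)$, so
\[
EZ(t)\le CtW^{-1}\Big(L\sum_{k:\,n_k\ge2}w_k^2/N_k\Big)^{1/2}\le CtW^{-1/2}.
\]
If $t<\|\tilde\beta-\beta^*\|\le2t$, then $Z(2t)\ge t^2/L$, an event of probability at most $C/(t\sqrt W)$. Summing over dyadic values of $t$ gives $\tilde\beta-\beta^*=O_p(W^{-1/2})$.

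\paragraph{Step 2: moment bounds.}
Put $\Omega=W\Var\Psi(\beta^*)$, $D=-E\,\partial\Psi(\beta^*)/\partial\beta^T$, $A=(\Omega+J^{-1}I_J)^{-1}D$ and $M=A^TD$. At $\beta^*$, terms with disjoint selections are independent and centered, so $E\hat\Omega(\beta^*)=\Omega$.

A given selection overlaps a fraction at most $(J+1)^2(1/n_k+1/m_k)=(J+1)^2/w_k$ of the selections in its cell. A union bound over spanning trees shows that the fraction of $\nu$-tuples of selections with a connected overlap graph is at most
\begin{equation}\label{eq:tree}
\nu^{\nu-2}\{(J+1)^2/w_k\}^{\nu-1}.
\end{equation}
A joint cumulant vanishes when that graph is disconnected; this is the method of \citet{Janson}. For $c\in\mathbb R^J$ and $\nu\ge2$, the $\nu$th cumulant of $\sqrt Wc^T\Psi(\beta^*)$ is therefore at most
\begin{equation}\label{eq:cum}
C_\nu\|c\|_1^\nu J^{2\nu}W^{1-\nu/2}
\end{equation}
in absolute value.

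By \eqref{eq:tree} with $\nu=4$, each entry of $\hat\Omega(\beta^*)$ has variance $O(J^6/W)$. By \eqref{eq:tree} with $\nu=2$ and B3, each entry of $\partial\Psi(\beta^*)/\partial\beta^T$ has variance $O(J^2/W)$. The entries of $F_{k\mathbf i}$ and of its derivative are Lipschitz in $\beta$ with constants $\|X\|$ and $\|X\|^2$, where $X$ is the first selected survey member. Thus $\hat\Omega$ and $\partial\Psi/\partial\beta^T$ have Lipschitz constants of order $O_p(J^C)$.

Now $\|(\Omega+J^{-1}I_J)^{-1}\|\le J$ and $J=O(\log W)$. With Step 1, it follows that $D$, $\Omega$ and $A$ are $O(J^C)$, and that
\begin{equation}\label{eq:errors}
\begin{gathered}
\|\hat D-D\|+\|\hat\Omega(\tilde\beta)-\Omega\|+\|\hat A-A\|+\|\Psi(\beta^*)\|=O_p(J^CW^{-1/2}),\\
\Psi(\tilde\beta)=\Psi(\beta^*)-\hat D(\tilde\beta-\beta^*)+O_p(J^C/W).
\end{gathered}
\end{equation}

\paragraph{Step 3: the list captures all the information.}
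Fix $u$, and let $h(c)$ be the combination of listed instruments with coefficients $c$. Then
\begin{equation}\label{eq:var}
2c^TDu-c^T\Omega c=\int\Phi_{h(c)}\,d\Pi_W,\qquad
u^TMu=\max_c\Big\{\int\Phi_{h(c)}\,d\Pi_W-\frac{\|c\|^2}J\Big\}.
\end{equation}
We claim that $\liminf u^TMu\ge u^T\I u$. The penalty vanishes in the limit for a fixed, finitely supported $c$, so it is enough to find a suitable such $c$.

Call a linear combination of our monomials a polynomial instrument. A listed entry need not involve all its arguments. Taking differences in $r$ and $s$, we can therefore restrict a polynomial instrument to a single finite type, to a set $\{a\}\times\{b>b_0\}$, or to a set $\{a>a_0\}$, provided that its arguments exist on that set. These sets are both open and closed in $\Theta$. We treat them in turn.

(i) For a finite type, the objective in \eqref{eq:Iab} is continuous in $h\in L^2$ by \eqref{eq:coercive}, and polynomial instruments are dense in $L^2$. Choose one that nearly attains the supremum. Its $\Phi_h$ is bounded and continuous in $(\beta,\mu)$, so its integral over this type converges to a value as close as desired to $\Pi(a,b)u^T\I_{a,b}u$.

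(ii) For a type $(a,\infty)$, choose in the same way a nearly optimal instrument $\sum_jh_j(X_2,\dots,X_a)q^j$ with finitely many polynomial $h_j$. On $\{a\}\times\{b>b_0\}$, replace $q^j$ by $Y_2\cdots Y_{j+1}$. The average of a product of $j$ distinct labels is $\bar Y^j+O(1/b)$. Also $E_\mu(\bar Y-q)^2\le1/b$ and $w=a+O(1/b)$. Hence $\Phi_h$ is uniformly within $O(b_0^{-1/2})$ of its value at $b=\infty$, which is bounded and continuous. Letting $W\to\infty$ and then $b_0\to\infty$ recovers the contribution of $(a,\infty)$ as closely as desired.

(iii) On $\{a>a_0\}$, use a polynomial instrument without label arguments, and put $H(\alpha,\mu)=E_\mu h$. Then $\psi_h=H(\bar Y-\bar\sigma)+\psi_{h-H}$. A term of $\psi_{h-H}$ is a product of two independent centered factors. It is uncorrelated with another term unless each factor shares an observation with that term. Such pairs form a fraction $O\{(1/a+1/b)/a\}$ of all pairs, so $wE_\mu\psi_{h-H}^2=O(1/a)$. Therefore
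\[
\Phi_h=2u^TGH-VH^2+O(a_0^{-1/2}).
\]
The functions $H$ form an algebra that contains the constants and separates the points $(\alpha,\mu)$. By the Stone--Weierstrass theorem, they approximate $u^TG/V$ uniformly on the compact set where $V\ge1/L$ at $\beta^\circ$. Letting $W\to\infty$ and then $a_0\to\infty$ recovers the integral in \eqref{eq:I} as closely as desired.

Finally, choose finitely many types that account for nearly all of the sum in \eqref{eq:I}. Take $a_0$ and $b_0$ large enough that the chosen sets are disjoint, and use the zero instrument outside them. This proves the claim.

\paragraph{Step 4: conclusion.}
By \eqref{eq:oracle} and \eqref{eq:var}, $M$ is bounded. By Step 3, each of its limit points is at least $\I$. Thus \eqref{eq:est} and \eqref{eq:errors} give
\[
\hat\beta-\beta^*=M^{-1}A^T\Psi(\beta^*)+O_p(J^C/W),\qquad \hat\Sigma=\Sigma+o_p(1),
\]
where $\Sigma=M^{-1}A^T\Omega AM^{-1}\preceq M^{-1}\preceq\I^{-1}+o(1)I_p$.

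Taking $c=AM^{-1}z$ and $u=z/L^2$ in \eqref{eq:oracle} and \eqref{eq:var} gives $z^T\Sigma z\ge\|z\|^2/L^2$. The vector $\sqrt W\Sigma^{-1/2}M^{-1}A^T\Psi(\beta^*)$ is centered and has covariance $I_p$. By \eqref{eq:cum}, all cumulants of order at least three of its linear combinations tend to zero. It therefore converges to $N(0,I_p)$, and Slutsky's lemma completes the proof. \qed

\subsection*{A2. Proof of Theorem~\ref{thm:lam}}

For the upper bound, a diagonal argument reduces the problem to one sequence of points of $\mathcal N_W(\delta_W)$ with $\delta_W\to0$. Apply Appendix A1 with constant $2L$. Along a further subsequence, $\sqrt W(\hat\beta-\beta)$ converges to $N(0,\Sigma_0)$ with $\Sigma_0\preceq\I^{-1}$. By Anderson's lemma, the limiting risk is at most $E\ell\{N(0,\I^{-1})\}$.

For the lower bound, fix $\delta>0$. We construct priors on the laws $\mu_k$ under which the information about $\beta$ exceeds $\I$ by as little as we wish.

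Let $\eta>0$. Choose a finite set $\mathcal F$ of types with $a<\infty$ and positive mass, such that the other types with $a<\infty$ have total mass below $\eta$. Let $b_0$ exceed every finite entry of a type in $\mathcal F$. Assign a cell to $(a,b)\in\mathcal F$ if it has that type, or if $b=\infty$, $n_k=a$ and $m_k>b_0$. Next let $\varepsilon>0$ be small. Constants in Steps 1--3 may depend on $\mathcal F$, and those that multiply $\varepsilon$ do not depend on $\varepsilon$.

\paragraph{Step 1: discretization adds almost no information.}
Truncate each coordinate and round it toward zero on a fine grid containing $1$. This gives a map $x\mapsto[x]$ onto a finite set $\mathcal X$. For types with $a=1$ only, we also replace $[x]$ by a uniform point of $\mathcal X$ with a very small positive probability. Choose $\beta^\dagger$ within $\varepsilon$ of $\beta^\circ$ so that $\sigma^\dagger(x)=\sigma(x^T\beta^\dagger)$ is one-to-one on $\mathcal X$. These choices can be made so that, for every $\mu$ satisfying B3,
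\begin{equation}\label{eq:round}
\begin{gathered}
E_\mu\{\sigma^\dagger([X])-\sigma(X^T\beta^\circ)\}^2\le\varepsilon^4,\qquad E_\mu\|[X]\|^2\le L+\varepsilon,\\
E_\mu\|g_{\beta^\dagger}([X])-g_{\beta^\circ}(X)\|+E_\mu\|[X]-X\|\le\varepsilon .
\end{gathered}
\end{equation}
Also choose a rounding $q\mapsto[q]$, with error at most $\varepsilon^2$, to a finite set disjoint from $\sigma^\dagger(\mathcal X)$.

Fix $(a,b)\in\mathcal F$ and draw $\mu\sim\Lambda=\Lambda_{a,b}$. Let $\pi$ be the law of $[X]$ under $\mu$, and let $\mathcal S\subset\mathcal X$ be its support. Draw $\mu^\dagger$ uniformly from the set of probability vectors $z$ on $\mathcal S$ with $|z_x/\pi_x-1|<\varepsilon$ for all $x\in\mathcal S$. If $b=\infty$, draw it instead from the section of this set on which
\[
z\cdot\sigma^\dagger:=\sum_xz_x\sigma^\dagger(x)=[q].
\]
This section is nonempty for small $\varepsilon$. Indeed, $\tau=V\ge1/L$ for such a type, so multiplying $\pi$ by $1+t(\sigma^\dagger-\pi\cdot\sigma^\dagger)$ with a suitable $t=O(\varepsilon^2)$ gives a point of it. Let $\Lambda^\dagger$ be the law of $\mu^\dagger$. We claim that
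\begin{equation}\label{eq:usc}
\I_{a,b}(\Lambda^\dagger)\preceq\I_{a,b}(\Lambda)+C\varepsilon I_p,
\end{equation}
where the left side is evaluated at $\beta^\dagger$ and the right side at $\beta^\circ$.

Let $h^\dagger$ be a symmetric instrument for $\Lambda^\dagger$, and let $h$ be its composition with the roundings. Then $h$ is an instrument for $\Lambda$. It is not randomized, because for $a=1$ it has no covariate argument. Given $(\mu,\mu^\dagger)$, the record under $(\beta^\dagger,\mu^\dagger)$ has density $1+O(\varepsilon)$ with respect to the rounded record under $(\beta^\circ,\mu)$; for the labels this uses $v\ge1/L$. The two values of $G$ differ by $O(\varepsilon)$. Since $X_1$ and $O^-$ are independent given $\mu$, \eqref{eq:round} shows that $\psi_{h^\dagger}$ on the rounded record is within $2\varepsilon^2(Eh^2)^{1/2}$ of $\psi_h$ in $L^2$.

For $\|u\|=1$, the objective \eqref{eq:Iab} of $h^\dagger$ is therefore at most
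\[
E(2u^TGh-w\psi_h^2)+C\varepsilon(1+Eh^2)
\le E\{2u^TGh-(1-C\varepsilon)w\psi_h^2\}+C\varepsilon
\le\frac{u^T\I_{a,b}(\Lambda)u}{1-C\varepsilon}+C\varepsilon .
\]
The first inequality uses the lower bound in \eqref{eq:coercive}. This proves \eqref{eq:usc}.

\paragraph{Step 2: every unbiased function has the form \eqref{eq:psi}.}
Under $(\beta^\dagger,\Lambda^\dagger)$, the record takes finitely many values. Let $f$ be a symmetric function of the record with $E_{\mu^\dagger}f=0$ for $\Lambda^\dagger$-almost every $\mu^\dagger$. We show that $f=\psi_h$ for some instrument $h$.

First let $b<\infty$, and fix a support $\mathcal S$ of positive probability. Let $P_f(z,t)$ be the mean of $f$ when the $X$'s have law $z$ on $\mathcal S$ and the labels are Bernoulli$(t)$. By the Bernstein basis, $f\mapsto P_f$ is a bijection between symmetric functions on $\mathcal S^a\times\{0,1\}^b$ and polynomials on $\{\sum_xz_x=1\}\times\mathbb R$ of degree at most $a$ in $z$ and at most $b$ in $t$.

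Given $\mathcal S$, the vector $\mu^\dagger$ has a density on $\{\sum_xz_x=1\}$. The polynomial $P_f(z,z\cdot\sigma^\dagger)$ thus vanishes identically, and division in the variable $t$ gives
\begin{equation}\label{eq:divide}
P_f(z,t)=(t-z\cdot\sigma^\dagger)P_1(z,t).
\end{equation}
The quotient has degree at most $b-1$ in $t$. It has degree at most $a-1$ in $z$: if $|\mathcal S|\ge2$ then $z\cdot\sigma^\dagger$ is nonconstant, and if $|\mathcal S|=1$ there is no free variable $z$. Hence $P_1$ is the polynomial of a symmetric instrument $h_{\mathcal S}$. The right side of \eqref{eq:divide} is then the polynomial of $\psi_{h_{\mathcal S}}$, so $f=\psi_{h_{\mathcal S}}$ on records with covariates in $\mathcal S$.

For $b=\infty$, fix a pair $(\mathcal S,[q])$ of positive probability. Now $P_f$ is a polynomial in $z$ alone, and it vanishes on the hyperplane $z\cdot\sigma^\dagger=[q]$. So \eqref{eq:divide} holds with $t=[q]$, and we obtain $h_{\mathcal S}$ as before.

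It remains to combine the different supports, separately for each value of $[q]$ when $b=\infty$. If $a=1$, the only support is $\mathcal X$. If $a\ge2$, then $h_{\mathcal S}$ and $h_{\mathcal S'}$ have a common argument only when $\mathcal S\cap\mathcal S'$ is nonempty. Restrict both factorizations to vectors $z$ supported on the intersection. The linear factor is still a nonzero polynomial there, because $t$ is a free variable or $[q]\notin\sigma^\dagger(\mathcal X)$. The two quotients therefore agree, and so do the two instruments. Together they define a single $h$.

\paragraph{Step 3: least favorable paths.}
Take $(\alpha,\mu)$ satisfying B1 and B3 at $\beta^\dagger$ with constant $2L$, and evaluate $q,v,V,G$ at $\beta^\dagger$. For $\beta$ near $\beta^\dagger$, put
\[
\lambda_\beta=\frac{E_\mu\sigma(X^T\beta)-q}{\alpha v+(1-\alpha)\Cov_\mu\{\sigma(X^T\beta),\sigma^\dagger(X)\}},\qquad
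d\mu_\beta=\{1-(1-\alpha)\lambda_\beta(\sigma^\dagger-q)\}\,d\mu .
\]
By Taylor's theorem, $\lambda_\beta=G^T(\beta-\beta^\dagger)/V+O(\|\beta-\beta^\dagger\|^2)$ uniformly. Under $(\beta,\mu_\beta)$, a label has mean $q+\alpha v\lambda_\beta$. The likelihood ratios of one survey member and of one label are thus
\begin{equation}\label{eq:lr}
1-(1-\alpha)\lambda_\beta\{\sigma^\dagger(X)-q\}\qquad\text{and}\qquad 1+\alpha\lambda_\beta(Y-q).
\end{equation}
Their variances sum to $wV\lambda_\beta^2$ over a cell. In each unassigned cell we use this path through $\mu_k$. Its Fisher information is $wGG^T/V$.

In a cell assigned to $(a,b)$, draw $\mu^\dagger\sim\Lambda^\dagger$ and use $\mu^\dagger_\beta$, with the value of $\alpha$ belonging to $(a,b)$. If $b=\infty$, then $\alpha=0$ and the label mean stays equal to $[q]$. We reveal $[q]$ to the statistician, after which the labels carry no further information. In either case the record follows a smooth model on a fixed finite set. Let $S_0$ be its score at $\beta^\dagger$.

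The functions $E\{\phi(\mu^\dagger)\mid O\}$, with $\phi$ bounded, form a finite-dimensional space $\mathcal T$ that contains the constants. Write the coordinatewise projection of $S_0$ onto $\mathcal T$ as $E\{\phi(\mu^\dagger)\mid O\}$, where $\phi$ is now a bounded vector. Then $E\phi=ES_0=0$. Replace the prior by
\[
\{1-(\beta-\beta^\dagger)^T\phi\}\,d\Lambda^\dagger .
\]
The score becomes $S=S_0-E(\phi\mid O)$. It is orthogonal to $\mathcal T$, which means that $E_{\mu^\dagger}S=0$ almost surely. By Step 2, $u^TS=w\psi_h$ for some $h$.

The mean of $\psi_h(\beta)$ is zero all along the path. Differentiating this identity gives $E(\psi_hS)=E(Gh)$, and hence
\begin{equation}\label{eq:score}
E(u^TS)^2=w\,E(2u^TGh-w\psi_h^2)\le w\,u^T\I_{a,b}(\Lambda^\dagger)u .
\end{equation}

\paragraph{Step 4: the minimax bound.}
Use these paths independently across cells, with $\beta=\beta^\dagger+\zeta/\sqrt W$. The likelihood ratio is a product of independent factors: one for each assigned cell, and the factors \eqref{eq:lr} in the other cells. Each factor has mean one and equals $1+O(W^{-1/2})$ uniformly. The remainders after linearizing in $\zeta$ have total variance $O(1/W)$, since there are at most $2W$ assigned cells. Lindeberg's theorem and an expansion of the logarithm give the log-likelihood ratio
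\[
\zeta^T\Delta_W-\tfrac12\zeta^T\I^\dagger\zeta+o_p(1),\qquad\Delta_W\overset d\to N(0,\I^\dagger),
\]
where $\I^\dagger$ is the limit of the total information divided by $W$.

This limit exists because the assignment sets are open and closed in $\Theta$. Types with $a<\infty$ outside $\mathcal F$ contribute at most $C\eta$ to it, with $C$ depending only on $L$. This includes those assigned to some $(a,\infty)$, for which $w_k\ge a/2$. By \eqref{eq:usc} and \eqref{eq:score}, for any $\gamma>0$ we can take $\eta$ and then $\varepsilon$ so small that $\I^\dagger\prec\I+\gamma I_p$. An additional independent Gaussian observation with mean $\zeta$ raises the information to exactly $\I+\gamma I_p$, and can only help the statistician.

We apply the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW}. Under such an expansion with positive definite information $\mathcal J$, it states that any estimators $T_W$ of $\zeta$ satisfy
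\[
\sup_{H\text{ finite}}\ \liminf_{W\to\infty}\ \max_{\zeta\in H}E_\zeta\,\ell(T_W-\zeta)\ge E\ell\{N(0,\mathcal J^{-1})\}.
\]
We take $T_W=\sqrt W(\check\beta-\beta^\dagger)$ and $\mathcal J=\I+\gamma I_p$.

It remains to check that the priors concentrate on $\mathcal N_W(\delta)$. For each $\zeta$, the random profile converges in probability by the law of large numbers. By \eqref{eq:round}, its limit is arbitrarily close to $\Pi$ when $\eta$ and $\varepsilon$ are small. Conditions B1 and B3 hold with constant $2L$ by construction.

For B2, use the identity
\[
q(\beta+tu,\mu)-q(\beta,\mu)=t\int_0^1u^TG(\beta+stu,\mu)\,ds .
\]
The integral is uniformly continuous in $(\beta,t,u,\mu)$ on compact sets, including at $t=0$. The pair $(\beta^\circ,\Pi)$ inherits B2 with constant $L$, so B2 holds with constant $2L$ in a neighborhood of it.

Thus the parameters lie in $\mathcal N_W(\delta)$ with probability tending to one. As $\ell$ is bounded,
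\[
\liminf_{W\to\infty}\inf_{\check\beta}R_W(\check\beta,\delta)\ge E\ell\big[N\{0,(\I+\gamma I_p)^{-1}\}\big].
\]
Letting $\gamma\to0$ completes the proof. \qed

\subsection*{A3. Necessity of a rank condition}

Let $X=(1,T)^T$, $\beta^*=0$ and $m=n$, with two equally likely cells. In the first cell $T=0$. In the second, $T$ equals $-1$ or $2$ with probabilities $2/3$ and $1/3$. The equation $q_1(\beta)=1/2$ forces $\beta_0=0$, and then
\[
q_2(\beta)-1/2=\{\tanh\beta_1-2\tanh(\beta_1/2)\}/6
\]
has the sign of $-\beta_1$. So Conditions A1--A3 of \citet{Sheng} hold, although $G_1=G_2$.

By the intermediate value theorem, with probability tending to one some $\beta$ fits both table proportions exactly, and then every maximizer of the likelihood does. Suppose that a maximizer were $O_p(n^{-1/2})$. The survey mean of $T$ in the second cell is also $O_p(n^{-1/2})$, so the two fitted proportions would differ by $O_p(1/n)$. But $\sqrt n(\bar Y_2-\bar Y_1)$ has a nondegenerate normal limit. Hence A1--A3 alone do not give a root-$n$ limit.

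\end{document}
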